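# STOCHASTIC DOMINANCE AND NEAR-OPTIMALITY OF MIXED (s,S) POLICIES UNDER SERVICE-LEVEL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

This article studies periodic-review inventory systems with setup costs, backlogging, i.i.d. integer demands, and long-run average service constraints. Let $1<a\le2$. We show that any policy whose inventory position does not escape to $+\infty$ can be replaced by a mixture of $(s,S)$ policies, with never ordering counted as a degenerate member. Under the mixture, the long-run inventory position is stochastically larger, its upper-tail probabilities are at most $a$ times as large, and orders are at most $a^2/(4(a-1))$ times as frequent. This trade-off is exact. It follows that, for any nonnegative, nondecreasing, unbounded holding cost, mixtures meet any attainable fill-rate, ready-rate, and backorder targets at an ordering and holding cost within a factor $4/3$ of the optimum over all policies. If order frequency is also constrained, the factor is $2$. Both factors are best possible, already for a single ready-rate target and a convex holding cost.

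## 1. INTRODUCTION

An $(s,S)$ policy orders up to $S$ whenever the inventory position is at or below $s$. In practice, its two parameters are often chosen to minimize ordering and holding costs subject to a service target, because shortage costs are hard to estimate.

The justification for this form of policy comes from a different problem. If shortages are priced and the resulting loss function is quasiconvex, then an $(s,S)$ policy is optimal. Chen and Feng [4] pointed out that pricing a fill-rate or ready-rate constraint need not give a quasiconvex loss function. Normal demand with a two-valued lead time already gives a counterexample. They developed an algorithm for finding the best $(s,S)$ policy in such models, and a sufficient test for its global optimality. When the test fails, it gives no information on how much is lost.

This article determines how much can be lost in the constrained problem itself. A guarantee on total cost with priced shortages would not settle the question. It would allow the $(s,S)$ policy to miss the target, and the priced shortage term can be far larger than the cost actually paid. A guarantee for the constrained problem must give up no service at all.

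We work with i.i.d. integer demands and long-run averages. As is usual in constrained control [2], we allow policies to be mixed, and we count never ordering as a degenerate $(s,S)$ policy. Without mixing, no constant guarantee exists (Section 2.3). We have two objectives.

The first is a comparison that involves no costs. Put
$$r(a)=\frac{a^2}{4(a-1)},\qquad 1<a\le2 .$$
Suppose that a policy orders with frequency $\lambda$ and spends a fraction $T(y)$ of the time at or above position $y$, where $T(y)\to0$ as $y\to\infty$. Theorem 5 gives a mixture $\theta$ with
$$T(y)\le T_\theta(y)\le aT(y)\quad\text{for all }y,\qquad \lambda_\theta\le r(a)\lambda .$$
The first inequality preserves every monotone service measure at once. Since $r(4/3)=4/3$, mixtures are within a factor $4/3$ of optimal for every nonnegative, nondecreasing, unbounded holding cost. Since $r(2)=1$, they are within a factor $2$ when order frequency is constrained as well. Theorem 6 proves these bounds for any number of items linked by $k$ aggregate constraints, with at most $k$ items needing to mix.

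The second objective is to show that the curve $r(a)$ and both factors are exact (Theorem 7). The examples use a ready-rate constraint and a convex, nonlinear holding cost. We do not claim that the factors are sharp for linear holding costs.

The optimality of $(s,S)$ policies goes back to Scarf [12] and Iglehart [9] for convex losses, and to Veinott [14] and Zheng [16] for quasiconvex losses; see also Feinberg and Liang [5] and the survey [10]. Rosling [11] and Adrián, Badía, and Sangüesa [1] give distributional conditions under which nonlinear shortage costs remain quasiconvex. Work on service constraints, such as Tijms and Groenevelt [13] and Bashyam and Fu [3], optimizes within the $(s,S)$ class. Aggregate trade-offs among stock, workload, and service were studied by Gardner and Dannenbring [6]. Hu [7,8] recently obtained constant-factor guarantees for simple policies in lost-sales and distribution systems with priced shortages. We know of no earlier distribution-free constant guarantee for $(s,S)$ policies or their mixtures, measured against all policies, under long-run service constraints.

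Our proof uses the auxiliary function of Chen and Feng [4] and a bounded verification function in the manner of Zheng [16]. The new step is a choice of reorder level that converts an arbitrary stopping rule into an $(s,S)$ cycle.

Section 2 describes the model. Section 3 proves the main inequality, and Section 4 derives the dominance and near-optimality results. Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2. THE INVENTORY MODEL AND SERVICE CONSTRAINTS

### 2.1. Notation

The following symbols are used throughout.

- $x_t,y_t$ = the inventory positions in period $t$, before and after ordering
- $D$ = one period's demand, with $\phi_j=\Pr[D=j]$ for $j\ge0$ and $\phi_0<1$
- $PF(y)=E\,F(y-D)$, for a function $F$
- $m(j)$ = the expected number of $n\ge0$ with $D_1+\dots+D_n=j$
- $M(x)=\sum_{j=0}^{x-1}m(j)$
- $K\ge0$ = the setup cost
- $H(y)$ = a holding cost: any finite, nonnegative, nondecreasing function
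- $B(y)$ = a shortage measure: any finite, nonnegative, nonincreasing function
- $G(y)=H(y)+B(y)$ = the loss function

We use the elementary facts that $m(j)\le m(0)=1/(1-\phi_0)$ and that $M(x)\to\infty$ as $x\to\infty$.

### 2.2. A Periodic Review Inventory System

The initial position $x_1$ is a fixed integer. In period $t$, a policy chooses an integer $y_t\ge x_t$, and then $x_{t+1}=y_t-D_t$. The demands $D_t$ are i.i.d. copies of $D$. A policy is *admissible* if $D_t$ is independent of everything observed or decided up to and including $y_t$. It may be randomized and history dependent. The long-run average of a quantity is the upper limit of its expected average over the first $N$ periods.

A pair $(T,\lambda)$ is a *profile* of a policy if, along some sequence of horizons $N\to\infty$,
$$\frac1N\sum_{t=1}^N\Pr[y_t\ge y]\to T(y)\ \text{ for all }y,\qquad \frac1N\sum_{t=1}^N\Pr[y_t>x_t]\to\lambda .$$
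Every policy has a profile, by a diagonal argument. Define
$$\begin{aligned}H[T]&=H(-\infty)+\sum_y[H(y)-H(y-1)]\,T(y),\\ B[T]&=B(+\infty)+\sum_y[B(y-1)-B(y)]\,[1-T(y)].\end{aligned}\tag{1}$$
All terms are nonnegative. By Fatou's lemma, $H[T]$ and $B[T]$ are at most the lower limits of the expected averages of $H(y_t)$ and $B(y_t)$ along the chosen horizons.

For integers $s<S$, the $(s,S)$ policy has the profile (see [15])
$$T_{s,S}(y)=\frac{\sum_{x=\max(y,s+1)}^{S}m(S-x)}{M(S-s)},\qquad \lambda_{s,S}=\frac1{M(S-s)} .\tag{2}$$
Its average cost is $C(s,S)=K\lambda_{s,S}+H[T_{s,S}]+B[T_{s,S}]$. Let $C_{\min}=\inf_{s<S}C(s,S)$. The *idle* policy never orders, and it has $T\equiv0$ and $\lambda=0$.

DEFINITION 1: *A mixed $(s,S)$ policy is a probability distribution $\theta$ on the $(s,S)$ policies and the idle policy. One component is drawn at the outset and followed thereafter.*

The profile $(T_\theta,\lambda_\theta)$ is the $\theta$-average of the component profiles. For a finite mixture, (1) gives the long-run averages exactly.

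### 2.3. Service Constraints

As in [4], the lead time $L$ enters only through $H$ and $B$. It may be constant, or it may come from an exogenous, unobserved supply process without order crossing. Let $Z$ be the demand over $L+1$ periods, and let $Z'$ be the demand over the first $L$ of them. If $EZ<\infty$, then
$$\Pr[Z>y],\qquad E[(Z-y)^+-(Z'-y)^+],\qquad E(Z-y)^+$$
are shortage measures. Upper bounds on their long-run averages are the ready-rate, fill-rate, and mean-backorder constraints, respectively.

Mixing cannot be avoided. Take $L=K=0$, $H(y)=y^+$, $\phi_0=3/4$, and $\phi_1=1/4$. Require the average of $\Pr[D>y]$ to be at most $(1-\delta)/4$. Mixing the base-stock levels $1$ and $0$ with weights $\delta$ and $1-\delta$ is feasible and costs $\delta$. Under a single $(s,S)$ policy, the position is uniform on $\{s+1,\dots,S\}$. Feasibility requires that $S\ge1$ and that at most a quarter of these positions be negative. The cost is then at least $3/8$, however small $\delta$ is.

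## 3. BOUNDING ALL POLICIES BY (s,S) POLICIES

Fix $a\in(1,2]$ and put $\kappa=1-1/a$, so that $4\kappa(1-\kappa)=1/r(a)$. We show that no policy has an average cost below $C_{\min}$ once it is charged $r(a)K$ per order and $aH$ for holding. The charge $B$ is left unchanged.

### 3.1. The Auxiliary Function and Preliminary Results

Let $\gamma=C_{\min}$. The auxiliary function of [4] then satisfies
$$l_\gamma(s,S)=K+\sum_{y=s+1}^Sm(S-y)[G(y)-\gamma]\ \ge0\qquad\text{for all }s<S.\tag{3}$$

Fix an integer $\underline y$. Set $V(y)=0$ for $y\le\underline y$, and
$$V(y)=\max\{0,\ \gamma-B(y)-aH(y)+PV(y)\},\qquad y>\underline y .\tag{4}$$
Because $\phi_0<1$, this determines $V$ recursively. It is the greatest expected surplus of a cycle that starts at $y$, pays the inflated holding cost, and may end by any stopping rule. Our goal is to show that $V\le r(a)K$.

For $y>\underline y$, define the slack
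$$d(y)=V(y)-PV(y)-[\gamma-B(y)-aH(y)].$$
Then $d\ge0$, and $d(y)=0$ whenever $V(y)>0$. Define also
$$A(y)=a\sum_{j\ge0}m(j)H(y-j)\mathbf 1\{y-j>\underline y\},\qquad R=V+A .$$
The function $A$ is nondecreasing, and $A-PA=aH$ above $\underline y$. Hence
$$R(y)-PR(y)=\gamma-B(y)+d(y),\qquad y>\underline y .\tag{5}$$
Although $V$ may oscillate, $R$ is monotone, and its increments control the slack.

LEMMA 1:

(a) *$R$ is nondecreasing.*

(b) *If $V(z)>0$ and $x\ge z$, then*
$$\sum_{y=z+1}^xm(x-y)d(y)\le R(x)-R(z).$$

PROOF: Suppose that a function $F$ vanishes at and below $\underline y$, is nondecreasing on $(-\infty,y]$, and satisfies $(F-PF)(y+1)\ge(F-PF)(y)$. Then
$$F(y+1)-F(y)\ge PF(y+1)-PF(y)\ge\phi_0[F(y+1)-F(y)],$$
so $F(y+1)\ge F(y)$.

For part (a), assume inductively that $R$ is nondecreasing on $(-\infty,y]$. If $V(y)=0$, then $R(y+1)\ge A(y+1)\ge A(y)=R(y)$. If $V(y)>0$, then $d(y)=0$, and the preceding observation applies by (5), because $\gamma-B$ is nondecreasing.

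For part (b), let $F(x)=R(x)-\sum_{y=z+1}^xm(x-y)d(y)$. This function equals $R$ on $(-\infty,z]$. By (5) and $d(z)=0$, it satisfies $F-PF=\gamma-B$ on $[z,\infty)$. The observation shows inductively that $F$ is nondecreasing. Thus $F(x)\ge F(z)=R(z)$. ■

### 3.2. Choosing the Reorder Level

Fix an integer $\bar y$, let $S$ maximize $V$ over $(-\infty,\bar y]$, and suppose that $v=V(S)>0$. For $\underline y\le z\le S$, put
$$\Lambda(z)=\kappa[R(S)-R(z)]-\sum_{y=z+1}^Sm(S-y)d(y).$$
We take as the reorder level a maximizer $s$ of $\Lambda$. Let $X$ be the first position at or below $s$ when the inventory starts at $S$ and is not replenished. For $\underline y<y\le s$, write
$$p(y)=\Pr[X\ge y],\qquad \Delta(y)=R(y)-R(y-1)\ge0 .$$

LEMMA 2:

(a) *$\Lambda(s)\ge\kappa v$, $s<S$, and $V(s)=0$.*

(b) *For $\underline y\le z\le s$,*
$$\kappa V(z)\le\sum_{y=z+1}^s[p(y)-\kappa]^+\Delta(y).$$

PROOF: Given $z\in[\underline y,S]$, let $z'$ be the largest integer with $z'\le z$ and $V(z')=0$. Then $d=0$ on $(z',z]$. Moreover, $R(z)-R(z')\ge V(z)$, because $A$ is nondecreasing. Therefore,
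$$\Lambda(s)\ge\Lambda(z')\ge\Lambda(z)+\kappa V(z).\tag{6}$$
As $\Lambda(S)=0$, taking $z=S$ and $z=s$ in (6) proves part (a).

For part (b), we may assume that $V(z)>0$. The strong Markov property and Lemma 1 give
$$\sum_{y=z+1}^sm(S-y)d(y)=E\sum_{y=z+1}^Xm(X-y)d(y)\le E[R(X)-R(z)]^+=\sum_{y=z+1}^sp(y)\Delta(y).$$
Consequently, $\Lambda(s)-\Lambda(z)\le\sum_{y=z+1}^s[p(y)-\kappa]\Delta(y)$. Now apply (6). ■

The $(s,S)$ cycle forfeits the remaining surplus $V(X)$. Lemma 2b says that $V$ can be large below $s$ only after $R$ has fallen by a corresponding amount. The next lemma balances these two effects.

LEMMA 3: *The chosen pair satisfies*
$$\sum_{y=s+1}^Sm(S-y)[\gamma-G(y)]\ge4\kappa(1-\kappa)\,v .$$

PROOF: Unmarked sums run over $\underline y<y\le s$. Let
$$V^*(z)=\max_{z\le x\le s}V(x),\qquad e(y)=V^*(y-1)-V^*(y)\ge0 .$$
Since $V(s)=0$, we have $V^*(z)=\sum_{y>z}e(y)$ and $\sum e(y)\le v$. Also,
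$$EV(X)\le\sum[1-p(y)]e(y),\qquad R(s)-ER(X)=\sum[1-p(y)]\Delta(y).\tag{7}$$
The right-hand side in Lemma 2b is nonincreasing in $z$, so it also bounds $\kappa V^*(z)$. That is,
$$\kappa\sum_{y=z+1}^se(y)\le\sum_{y=z+1}^s[p(y)-\kappa]^+\Delta(y),\qquad \underline y\le z\le s.\tag{8}$$

Introduce the weight
$$\omega(y)=\big[(1-\kappa)(1-p(y))-(1-2\kappa)^2\big]^+ .$$
The identity
$$\kappa^2(1-p)-\big[(1-\kappa)(1-p)-(1-2\kappa)^2\big](p-\kappa)=(1-\kappa)(p-2\kappa)^2$$
shows that $\omega(y)[p(y)-\kappa]^+\le\kappa^2[1-p(y)]$. The weight is nonnegative and nondecreasing in $y$, so it is a nonnegative combination of the indicators $\mathbf 1\{y>z\}$. Taking the same combination of the inequalities (8), we obtain
$$\kappa\sum\omega(y)e(y)\le\sum\omega(y)[p(y)-\kappa]^+\Delta(y)\le\kappa^2\sum[1-p(y)]\Delta(y).$$
Because $(1-\kappa)(1-p(y))\le(1-2\kappa)^2+\omega(y)$, it follows from (7) that
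$$(1-\kappa)EV(X)\le(1-2\kappa)^2v+\kappa[R(s)-ER(X)].\tag{9}$$

Finally, $(1-\kappa)a=1$ implies that, above $\underline y$,
$$\gamma-G=(1-\kappa)(V-PV)+\kappa(R-PR)-d .$$
For $F=V$ and $F=R$, telescoping over one cycle gives
$$\sum_{y=s+1}^Sm(S-y)(F-PF)(y)=F(S)-EF(X).$$
Hence
$$\begin{aligned}\sum_{y=s+1}^Sm(S-y)[\gamma-G(y)]&=(1-\kappa)[v-EV(X)]+\Lambda(s)+\kappa[R(s)-ER(X)]\\&\ge(1-\kappa)v+\kappa v-(1-2\kappa)^2v,\end{aligned}$$
by Lemma 2a and (9). The last expression equals $4\kappa(1-\kappa)v$. ■

### 3.3. A Lower Bound for Every Policy

THEOREM 4: *Let $H$ be a holding cost, $B$ a shortage measure, and $1<a\le2$. For every admissible policy and every $N$,*
$$\sum_{t=1}^NE\big[r(a)K\mathbf 1\{y_t>x_t\}+aH(y_t)+B(y_t)\big]\ge NC_{\min}-r(a)K .$$

PROOF: By (3), the sum in Lemma 3 is at most $K$. As $\bar y$ was arbitrary, $0\le V\le r(a)K$ everywhere. This bound does not depend on $\underline y$. Let $\underline y\to-\infty$ along a sequence on which $V$ converges pointwise. By (4) and bounded convergence, the limit, again denoted by $V$, satisfies
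$$\gamma-B(y)-aH(y)\le V(y)-PV(y)\qquad\text{for all }y.$$
Admissibility gives $E\,PV(y_t)=EV(x_{t+1})$. The bounds on $V$ give $V(y_t)\le V(x_t)+r(a)K\mathbf 1\{y_t>x_t\}$. Substitute $y=y_t$, take expectations, and sum over $t$. The terms $EV(x_t)-EV(x_{t+1})$ telescope to at most $r(a)K$. ■

## 4. DOMINANCE AND NEAR-OPTIMALITY OF MIXED (s,S) POLICIES

Theorem 4 holds for all monotone $H$ and $B$. This allows us to remove the costs from its statement.

THEOREM 5: *Let $(T,\lambda)$ be a profile of an admissible policy, with $T(y)\to0$ as $y\to\infty$. For every $a\in(1,2]$, there is a mixed $(s,S)$ policy $\theta$ such that*
$$T(y)\le T_\theta(y)\le aT(y)\quad\text{for all }y,\qquad\lambda_\theta\le r(a)\lambda .\tag{10}$$

PROOF: Fix $n\ge1$. We first find a finite mixture $\theta_n$ of $(s,S)$ policies that satisfies (10) to within $1/n$ for $|y|\le n$.

To each pair $s<S$, associate the vector whose coordinates are
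$$T(y)-T_{s,S}(y)\ \text{ and }\ T_{s,S}(y)-aT(y)\quad(|y|\le n),\qquad\lambda_{s,S}-r(a)\lambda .$$
If no $\theta_n$ exists, then the convex hull of these vectors misses the open set in which all coordinates are below $1/n$. Separation gives nonnegative multipliers $b_y$, $h_y$, and $K$ for the three kinds of coordinate. They sum to one, and their inner product with each vector is at least $1/n$. Put
$$H(x)=\sum_{|y|\le n}h_y\mathbf 1\{x\ge y\},\qquad B(x)=\sum_{|y|\le n}b_y\mathbf 1\{x<y\}.$$
For these costs, the separating inequality reads
$$C(s,S)\ge r(a)K\lambda+aH[T]+B[T]+1/n\qquad\text{for all }s<S.$$
This contradicts Theorem 4, after division by $N$ and passage to the limit along the horizons of the profile. Thus $\theta_n$ exists.

Pass to a subsequence on which each weight $\theta_n(s,S)$ converges to a limit $\theta(s,S)$. Give any missing weight to the idle policy. Fatou's lemma yields $\lambda_\theta\le r(a)\lambda$.

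Now fix $y<z$. By (2), the difference $T_{s,S}(y)-T_{s,S}(z)$ vanishes unless $(s,S]$ meets $[y,z)$, and it is at most $(z-y)m(0)/M(S-s)$. It therefore exceeds any given positive number for only finitely many pairs. It follows that
$$T_{\theta_n}(y)-T_{\theta_n}(z)\to T_\theta(y)-T_\theta(z),$$
and hence
$$T(y)-aT(z)\le T_\theta(y)-T_\theta(z)\le aT(y).$$
Both $T(z)$ and $T_\theta(z)$ tend to zero as $z\to\infty$, which proves (10). ■

The idle policy receives weight at most $1-T(-\infty)$. It is thus needed only when the original policy lets its backlog grow without bound for a positive fraction of the time.

We turn to the constrained problem. There are $J\ge1$ items. Item $j$ has its own demand distribution, setup cost $K_j$, and holding cost $H_j$. The demand vectors are i.i.d. over time, and a policy may use the history of all items. The objective is the long-run average of
$$\sum_j\big[K_j\mathbf 1\{y_{jt}>x_{jt}\}+H_j(y_{jt})\big].$$
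For $i=1,\dots,k$, the long-run average of
$$\sum_j\big[B_{ij}(y_{jt})+\alpha_{ij}\mathbf 1\{y_{jt}>x_{jt}\}\big]\tag{11}$$
must not exceed a finite target $\beta_i$. Here the $B_{ij}$ are shortage measures and $\alpha_{ij}\ge0$. Service constraints have $\alpha_{ij}=0$. Positive values express limits on order frequency.

THEOREM 6: *Suppose that every $H_j$ is unbounded and that some admissible policy meets the constraints at a finite cost $c_0$. Then the constraints can be met by assigning to each item a finite mixed $(s,S)$ policy, with at most $J+k$ components in total, at a cost of at most*

(a) *$\frac43c_0$, if all $\alpha_{ij}=0$;*

(b) *$2c_0$, in general.*

*In particular, all but at most $k$ items follow a single component.*

PROOF: Choose profiles $(T_j,\lambda_j)$ along a common sequence of horizons. By the remark after (1),
$$\sum_j(K_j\lambda_j+H_j[T_j])\le c_0,\qquad\sum_j(B_{ij}[T_j]+\alpha_{ij}\lambda_j)\le\beta_i .$$
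As $H_j$ is unbounded and $H_j[T_j]$ is finite, $T_j(y)\to0$ as $y\to\infty$. Apply Theorem 5 to each item. By (1), the resulting mixtures $\theta_j$ satisfy
$$B_{ij}[T_{\theta_j}]\le B_{ij}[T_j],\qquad H_j[T_{\theta_j}]\le aH_j[T_j],\qquad\lambda_{\theta_j}\le r(a)\lambda_j .$$
Take $a=4/3$ in case (a) and $a=2$ in case (b). The profiles then satisfy the constraints and the stated cost bounds.

It remains to reduce the number of components. Each item contributes a finite vector in $\mathbb R^{k+1}$ to the objective and the constraints. This vector is the mean of its component vectors. In finite dimensions, the mean of an integrable random vector lies in the convex hull of its values, so finitely many components suffice. Minimize the cost over the weights of these components. This linear program has $J$ normalization equations and $k$ further constraints, so it has an optimal basic solution with at most $J+k$ positive weights. ■

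The best mixture solves a linear program with one column for each component. Pricing its $(s,S)$ columns means minimizing $C(s,S)$ for a loss function $H_j+\sum_i\mu_iB_{ij}$, where $\mu_i\ge0$ are the multipliers. This is the problem that Chen and Feng's algorithm addresses. Theorem 6 shows that the solution has a guarantee against all policies, whether or not their optimality test succeeds.

## 5. WORST-CASE EXAMPLES

The following examples show that the bounds of Section 4 cannot be improved.

THEOREM 7: *Let $1<a<2$ and $0\le r<r(a)$. There is a single-item system with zero lead time, bounded demand, an unbounded convex holding cost $H$, and $B(y)=\Pr[D>y]$, together with constants $K,b>0$ and a stationary policy $\pi$ with profile $(T,\lambda)$, such that*
$$K\lambda_\theta+H[T_\theta]+bB[T_\theta]>rK\lambda+aH[T]+bB[T]\tag{12}$$
*for every mixed $(s,S)$ policy $\theta$. Consequently:*

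(a) *For no $a\in(1,2]$ can $r(a)$ be reduced in Theorem 5.*

(b) *The factor $4/3$ in Theorem 6 is best possible, even for one ready-rate constraint.*

(c) *The factor $2$ is best possible, even for one ready-rate constraint and one limit on order frequency.*

The loss function in these examples has a succession of valleys separated by ridges. Demand sometimes carries the position over a ridge into the next valley. The policy $\pi$ reorders only when the position lands on a ridge. An $(s,S)$ policy must either give up the next valley or pay for the ridge.

PROOF: *Step 1 (Construction).* Fix integers $n\ge2$ and $c\ge1$ and a number $\varepsilon\in(0,1)$, to be chosen in Step 3. Let $q=1-(1-\varepsilon)^c$. For an integer $Q>c+1$, let demand take the values $1,Q,\dots,Q^n$, with
$$\Pr[D\ge Q^k]=\varepsilon^k,\qquad 0\le k\le n.$$
The distribution of the exponent does not depend on $Q$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $Q\to\infty$.

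Put $u_k=(c+1)Q^{k-1}$ and $S_0=Q^n+u_n$. We describe a position $y$ by its *depth* $z=S_0-y$. For $1\le k\le n$, *stage* $k$ consists of the *valley* $Q^{k-1}\le z<u_k$ and the *ridge* $u_k\le z<Q^k$. Define
$$g_k=\frac{\varepsilon^k}{q},\qquad h_k=\frac{\varepsilon^k}{1-q}+g_{k+1}\ \ (k<n),\qquad w_k=g_k+\sum_{j=k}^{n-1}h_j,\qquad w_{n+1}=0 .$$
The numbers $w_k$ are decreasing. Let
$$\eta(z)=w_1(1-z)^++\sum_{j=1}^{n-1}h_j\Big(1-\frac z{Q^j}\Big)^+,\qquad w(z)=\sum_{k=1}^n(w_k-w_{k+1})\mathbf 1\{z<u_k\},$$
and let $g=w-\eta$. The function $\eta$ will be the holding cost, and $g$ will be the surplus per period.

We have $g\le0$ outside $1\le z<u_n$. In stage $k$, with $\xi(z)=\sum_{j=k}^{n-1}h_jz/Q^j$,
$$g(z)=\begin{cases}g_k+\xi(z)&\text{in the valley},\\-\varepsilon^k/(1-q)+\xi(z)&\text{on the ridge, if }k<n.\end{cases}\tag{13}$$
Thus $g_k\le g\le g_k+O(1/Q)$ in valley $k$, and $g\le\varepsilon^{k+1}/q+O(1/Q)$ on ridge $k$.

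*Step 2 (Cycles of $(s,S)$ policies).* We claim that, uniformly in $s<S$, the expected sum of $g$ over one cycle is at most $1+n\varepsilon/q+o(1)$.

Suppose that the depth enters stage $k$, and count demands from that moment. Let $\tau$ be the index of the first demand of size at least $Q^k$. Let $\sigma$ be the smaller of $\tau$ and the index of the $c$th demand of size at least $Q^{k-1}$. Then
$$E\tau=\varepsilon^{-k},\qquad E\sigma=q\varepsilon^{-k},\qquad\Pr[\sigma=\tau]=q .$$
At most $\tau$ periods are spent in the stage, and at most $\sigma$ in its valley. Hence any part of the valley contributes at most $1+o(1)$, and any part of the ridge contributes at most $\varepsilon/q+o(1)$.

Now suppose that $k<n$, that the whole stage lies above the reorder level, and that it is entered in its valley. Before the $\tau$th demand, the depth is at most $(c+1+\tau)Q^{k-1}$. For large $Q$, on the event $\tau\le\sqrt Q$, exactly $\tau$ periods are therefore spent in the stage, and $\xi=O(Q^{-1/2})$ throughout. The complementary event contributes $o(1)$, because $g$ is bounded for $z\ge1$ and $\tau$ has a fixed integrable distribution. By (13), the stage contributes at most
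$$\frac{\varepsilon^k}{q}E\sigma-\frac{\varepsilon^k}{1-q}E(\tau-\sigma)+o(1)=o(1).$$

Thus only the deepest stage that has a position above the reorder level can contribute more than $\varepsilon/q+o(1)$. This proves the claim. Set $K=1+(n+1)\varepsilon/q$. For large $Q$, every $(s,S)$ cycle has an expected sum of $g$ strictly below $K$.

*Step 3 (The policy $\pi$).* Let $\pi$ order back to depth $1$ whenever the depth is positive and outside the valleys. We bound its expected cycle sum of $g-(a-1)\eta$ from below. In valley $k$,
$$g-(a-1)\eta\ge g_k-(a-1)\sum_{j=k}^{n-1}h_j\ge\mu g_k,\qquad\mu=1-\frac{a-1}{1-\varepsilon}\Big(\frac q{1-q}+\varepsilon\Big).$$
Our choice of parameters will make $\mu$ positive.

Fix the sequence of demand exponents and let $Q$ grow. Suppose that valley $k$ is entered at depth $(1+o(1))Q^{k-1}$. Before the $\sigma$th demand, the depth is at most $(c+o(1))Q^{k-1}$, so exactly $\sigma$ periods are spent in the valley once $Q$ is large. If $k<n$, then the $\sigma$th demand equals $Q^k$ with probability $q(1-\varepsilon)$. In that case, valley $k+1$ is entered at depth $(1+o(1))Q^k$. Since $g_kE\sigma=1$, Fatou's lemma shows that the expected cycle sum has lower limit at least
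$$\mu\sum_{k=1}^n[q(1-\varepsilon)]^{k-1}.\tag{14}$$

Let $q_0=(2-a)/a$ and $c=\lceil\log(1-q_0)/\log(1-\varepsilon)\rceil$. As $\varepsilon\to0$ with $n$ fixed, we have $q\to q_0$, $\mu\to a/2$, and $K\to1$. Expression (14) tends to
$$\frac a2\cdot\frac{1-q_0^n}{1-q_0}=r(a)(1-q_0^n).$$
Choose $n$, then $\varepsilon$, and then $Q$, so that the conclusion of Step 2 holds and the cycle sum of $\pi$ exceeds $rK$.

*Step 4 (The ready rate).* Put $H(y)=\eta(S_0-y)$. This function is convex, nondecreasing, unbounded, and zero for $y\le0$.

Modify the demand as follows. With probability $\delta$, replace it by a variable that equals $S_0-u_k+1$ with probability $(w_k-w_{k+1})/w_1$, for $1\le k\le n$. Let $B(y)=\Pr[D>y]$ for the modified demand, and set $\gamma=w_1$ and $b=w_1/\delta$. Then
$$bB(y)\ge\gamma-w(S_0-y),$$
with equality for $y\ge Q^n$. Hence $\gamma-H-bB$ equals $g$ at the depths $1\le z<u_n$ and is nonpositive elsewhere.

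Only finitely many $(s,S)$ cycles are confined to these depths. Their sums, and that of $\pi$, are continuous in $\delta$. The strict inequalities of Steps 2 and 3 therefore persist for small $\delta$. For any other $(s,S)$ cycle, discard the nonpositive terms outside this range and condition on the point of entry into it. Its sum is then also below $K$.

It follows that every $(s,S)$ policy has an average cost of at least $\gamma$ under $K$ and $H+bB$. The idle policy costs $b\ge\gamma$. So the left-hand side of (12) is at least $\gamma$. Under $\pi$, the expected cycle sum of $\gamma-aH-bB$ exceeds $rK$. By the renewal-reward theorem, the right-hand side of (12) is less than $\gamma$. This proves (12).

*Step 5 (Consequences).* A mixture that satisfied (10) with $r$ in place of $r(a)$ would contradict (12). This proves (a) for $a<2$. For $a=2$, take $D\equiv1$ and a base-stock policy. The tail bounds in (10) force the mixture to be that same policy, so $\lambda_\theta=\lambda$.

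For (b), let $1<\rho<4/3$ and take $a=r=\rho$. This is allowed because $r(\rho)>4/3$. Impose the target $\beta=B[T]$, which $\pi$ meets. By (12), every feasible mixture costs more than $\rho(K\lambda+H[T])$.

For (c), let $1<\rho<2$ and take $a=\rho$ and $r=1$. Impose the same target and the frequency limit $\lambda$, and let the objective be the holding cost alone. By (12), every feasible mixture has $H[T_\theta]>\rho H[T]$. ■

In these examples $B[T]\le\delta$, so the ready-rate target can be taken arbitrarily close to one. A high service requirement does not by itself improve the guarantee.

## 6. CONCLUDING REMARKS

Service constraints can destroy the optimality of $(s,S)$ policies. For i.i.d. integer demands and long-run averages, we have determined the largest possible loss once mixing is allowed. Monotonicity of the holding cost and the shortage measures takes the place of quasiconvexity, and no condition on the shape of the demand or lead-time distribution is needed. Theorem 4 also gives a bound for individual instances. The best $(s,S)$ cost computed with $K/r(a)$ and $H/a+B$ is a lower bound on the cost of every policy under $K$ and $H+B$.

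The guarantees cover linear holding costs and fill-rate constraints, but our extremal examples use neither. The exact worst case within those narrower classes is not determined here.
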